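\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Penalties for Sample Average Approximation\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what regularization can achieve in convex stochastic optimization. We consider sample average approximation of convex Lipschitz costs on a closed, bounded, convex subset of a Banach space. The penalty is arbitrary, convex or not, and fixed before the data are seen. Some sequence of penalties gives uniformly consistent solutions if and only if the feasible set is super weakly compact. For sets of decision rules, and for unit balls of Bochner spaces, the risk of the best penalty equals the minimax regret per round of online optimization against an adversary, up to universal constants and for every sample size.

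This barrier is tied to the sample size being fixed. From a quantitative form of the monotonicity of the expected optimal value we derive that discarding a random number of observations can improve on every penalty by a power of the sample size.
\medskip

\noindent\textbf{Keywords:} sample average approximation \textbullet{} Tikhonov regularization \textbullet{} stability \textbullet{} superreflexivity \textbullet{} Gaussian kernels

\noindent\textbf{Classification:} 90C15, 62G20, 68Q32, 46B20
\end{abstract}

\section{Introduction}

Dommel and Pichler~\cite{DP} estimate a function by minimizing a sample average plus the squared norm of a reproducing kernel Hilbert space. Their motivation is stochastic optimization, for which they need the uniform norm. Their error bounds do not involve the dimension, and they observe that the expected optimal value increases with the sample size.

This paper asks how far the method carries. We admit all convex Lipschitz costs, all norms and all penalties, and we look for the best penalty. The answer has three parts.

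First, some sequence of penalties is uniformly consistent precisely if the feasible set is super weakly compact. For a unit ball this means that the space is superreflexive. On the monotone functions with the uniform norm, for example, every penalty has worst-case risk at least $1/1000$ at every sample size~$n$, although the bias of the unpenalized optimal value is at most $2/\sqrt n$.

Second, for decision rules with values in a set~$W$ we obtain the exact order,
\begin{equation}\label{eq:main}
\frac{V_n(W)}{1000}\le\text{worst-case risk of the best penalty}\le 6\,V_n(W).
\end{equation}
Here $V_n(W)$ is, up to a factor~$2$, the minimax regret per round when an adversary chooses the costs sequentially. In the worst case, therefore, no penalty profits from the independence of the observations.

Third, the independence can be exploited by solving the same penalized problem on the first $m$ observations, with $m$ drawn at random between $n/2$ and~$n$. For every $q>2$ we give a set on which the best penalty has rate $n^{-1/q}$, while the random sample size achieves $n^{-3/(2q+2)}$. The proof sharpens the monotonicity of the optimal value in~\cite[Theorem~4.4]{DP}.

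\medskip

Bousquet and Elisseeff~\cite{BE} and Shalev-Shwartz et al.~\cite{SSSS} show that strongly convex penalties work because they make the optimizer stable. Without a penalty, optimizers may overfit~\cite{SSSS,Feldman}, even if they are unique (Burla and Livni~\cite{BL}); Carmon et al.~\cite{CLY} determine the dependence on the dimension. Srebro et al.~\cite{SST}, following Pisier~\cite{Pisier}, build uniformly convex functions from martingale inequalities, and the upper bound in~\eqref{eq:main} combines their idea with stability. Sridharan~\cite{Sridharan} proves that the online rate is nearly optimal statistically in spaces where martingales behave like independent sums, such as Banach lattices of finite cotype. To our knowledge, no lower bound for all penalties was known beyond the information-theoretic ones. The monotonicity of the optimal value goes back to Norkin et al.~\cite{NPR} and Mak et al.~\cite{MMW}. Aggregation over subsamples is known to improve estimators in other settings~\cite{SBW,Montasser}; our third result solves a single problem and aggregates nothing.

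\paragraph{Outline of the paper.}
Section~\ref{sec:setting} defines the risk of a penalty and two complexities of the feasible set. Section~\ref{sec:penalty} constructs a good penalty, and Section~\ref{sec:value} relates its optimizers to the increments of the optimal value. Section~\ref{sec:overfit} contains the central construction, which turns instability into overfitting. Section~\ref{sec:main} derives the main results, and Section~\ref{sec:summary} discusses their scope.

\section{Regularization on general feasible sets}\label{sec:setting}

Throughout, $X$ is a real Banach space and $W\subset X$ is nonempty, closed, convex and bounded. By scaling we assume that $W$ lies in the unit ball. Its support function is $h(g)\coloneqq\sup_{w\in W}\ip gw$, $g\in X^*$. The letters $\sigma_1,\sigma_2,\dots$ denote independent, uniform signs.

\subsection{Programs, penalties and their risk}

\begin{defn}
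A \emph{program} on $W$ consists of a random variable $\xi$ with finitely many values and, for each value $z$, a convex and $1$-Lipschitz cost $f(\cdot,z)\colon W\to\mathbb R$. Its objective is $F\coloneqq\E f(\cdot,\xi)$. A \emph{penalty} is any function $\psi\colon W\to\mathbb R\cup\{\infty\}$ with finite infimum.
\end{defn}

For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the penalized sample average approximation (SAA) is
\[
\hat\vartheta_n\coloneqq\inf_{w\in W}J_n(w),\qquad J_n(w)\coloneqq\frac1n\sum_{i=1}^nf(w,\xi_i)+\psi(w).
\]
The regularization parameter is part of $\psi$. A point $w$ with $J_n(w)\le\hat\vartheta_n+\eta$ is an \emph{$\eta$-minimizer}.

\begin{defn}[Risk]
The risk of the penalty $\psi$ and the risk of the best penalty are
\begin{equation}\label{eq:risk}
r_n(\psi)\coloneqq\sup_{\text{programs}}\E\Big[\sup_{\eta>0}\ \inf_{w\text{ an }\eta\text{-minimizer}}F(w)-\inf_WF\Big],\qquad r_n(W)\coloneqq\inf_\psi r_n(\psi).
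\end{equation}
\end{defn}

\begin{rem}
The definition does not require minimizers to exist, and it resolves ties in favor of the method. A lower bound for $r_n(\psi)$ thus applies to every rule for selecting a minimizer. Our upper bounds hold as well for the worst $\eta$-minimizer, as $\eta\to0$. In their proofs, $\hat w_n$ is an arbitrary $\eta$-minimizer selected as a function of $J_n$, so that it is symmetric in the observations.
\end{rem}

Often the decision is itself a function of a covariate.

\begin{defn}[Decision rules]
The set of decision rules with values in $W$ is
\[
\mathcal L(W)\coloneqq\big\{u\in L^1([0,1];X)\colon u(t)\in W\text{ a.e.}\big\},\qquad\|u\|=\int_0^1\|u(t)\|\,dt.
\]
\end{defn}

This is again a closed, convex subset of a unit ball, so all definitions apply to it.

\subsection{Independent and sequential complexity}

A \emph{tree} is a sequence $g_t=g_t(\sigma_1,\dots,\sigma_{t-1})$, $t=1,2,\dots$, in the unit ball of $X^*$.

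\begin{defn}
The sequential Rademacher complexity of $W$ is
\[
V_n=V_n(W)\coloneqq\sup_{\text{trees}}\frac1n\E h\Big(\sum_{t=1}^n\sigma_t\,g_t\Big).
\]
The Rademacher complexity $R_n=R_n(W)$ is the same supremum over nonrandom $g_1,\dots,g_n$.
\end{defn}

We have $0\le R_n\le V_n\le1$. The minimax regret per round of online optimization with convex, $1$-Lipschitz costs lies between $V_n$ and $2V_n$, see~\cite{RST,SST}. We use this fact only to interpret the results.

\begin{lem}\label{lem:R}
The sequence $nR_n$ is nondecreasing, and $R_n(\mathcal L(W))\le R_n(W)$.
\end{lem}

\begin{proof}
For the first claim append $g_{n+1}=0$. For the second, let $g_1,\dots,g_n$ be functionals of norm at most $1$ on $L^1([0,1];X)$. The $2^n$ suprema in the definition are approached by $W$-valued simple functions on a common partition $(A_l)$. The functionals $x\mapsto\ip{g_i}{x\one_{A_l}}/|A_l|$ have norm at most $1$ on $X$, so the cell $A_l$ contributes at most $|A_l|\,R_n(W)$.
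\end{proof}

The two complexities differ on natural sets of functions. Let $W_\infty\subset C[0,1]$, with the uniform norm, consist of the continuous, nondecreasing functions with values in $[0,1]$. For $2<q<\infty$ set
\[
W_q\coloneqq\big\{w\in W_\infty\colon|w(t)-w(s)|\le\omega(|t-s|)\text{ for }s\ne t\big\},\qquad\omega(x)\coloneqq\big(\log_2(2/x)\big)^{-1/(q-1)}.
\]

\begin{prop}[Monotone functions]\label{prop:example}
It holds that $R_n(W_q)\le R_n(W_\infty)\le n^{-1/2}$. Further, $V_n(W_q)\asymp n^{-1/q}$, with constants depending on $q$ only.
\end{prop}

\begin{proof}
The expectation defining $R_n$ is convex and weak$^*$ lower semicontinuous in each $g_i$. It is thus enough to consider evaluations at points $t_1\le\dots\le t_n$. Summation by parts gives $\sum_i\sigma_iw(t_i)\le\max_{j\le n+1}\sum_{i\ge j}\sigma_i$, and this maximum has expectation at most $\sqrt n$ by the reflection principle.

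For the upper bound on $V_n$ take a uniform grid with $Q=\lceil2^{\varepsilon^{1-q}}\rceil$ cells and round the values of $w\in W_q$ on the grid down to multiples of $\varepsilon$. This determines $w$ up to $3\varepsilon$, and by monotonicity there are at most $(Q+2)^{1/\varepsilon}$ outcomes. The metric entropy of $W_q$ is hence $O(\varepsilon^{-q})$. The process $w\mapsto\sum_t\sigma_t\ip{g_t}w$ is $n$-Lipschitz, and by Azuma's inequality it is sub-Gaussian for the metric $\sqrt n\,\|\cdot\|_\infty$. Chaining down to scale $\varepsilon$ gives $V_n\le C_q(\varepsilon+n^{-1/2}\varepsilon^{1-q/2})$. Choose $\varepsilon=n^{-1/q}$.

For the lower bound set $L=\lceil(2n)^{1/q}\rceil$, $B=\lfloor L^{q-1}\rfloor$ and $\varepsilon=1/(4L)$, so that $LB\ge n$. Divide $[0,1]$ into $L$ equal cells and each cell into subcells of length $\delta=2^{-B}/L$. Let $w$ start at $0$, rise linearly by $\varepsilon$ on one subcell of every cell, and be constant elsewhere. We check that $w\in W_q$.

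Over a distance $x>1/L$ it increases by at most $\varepsilon(xL+2)\le3x/4\le\omega(x)$. Over a distance $x\le1/L$ it increases by at most $2\varepsilon\min(1,x/\delta)$. This is again at most $\omega(x)$, because $1+B+\log_2L\le(2L)^{q-1}$ gives $\omega(\delta)\ge2\varepsilon$, and $\omega(x)/x$ decreases on $(0,1/2]$.

Now locate the subcells by bisection, cell after cell. Let $g_t$ be the evaluation at the current midpoint, and continue in the left half if $\sigma_t=1$ and in the right half otherwise. For a step in cell $l$, the resulting function satisfies $\sigma_t\ip{g_t}w=\sigma_t(l-\frac12)\varepsilon+\varepsilon/2$. Taking expectations over the first $n$ steps gives $V_n\ge\varepsilon/2$.
\end{proof}

\section{The martingale penalty}\label{sec:penalty}

This section provides the upper bounds. For a finite penalty we measure convexity by
\[
\Gamma_\psi(x,y)\coloneqq\psi(x)+\psi(y)-2\,\psi\Big(\frac{x+y}2\Big).
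\]
Since the costs are convex and $J_n\ge\hat\vartheta_n$ at the midpoint,
\begin{equation}\label{eq:mid}
\Gamma_\psi(x,y)\le J_n(x)+J_n(y)-2\hat\vartheta_n.
\end{equation}
The next lemma is the stability argument of~\cite{BE,SSSS}.

\begin{lem}[Stability]\label{lem:stab}
Suppose that $\psi$ is bounded and $\Gamma_\psi(x,y)\ge(2\|x-y\|-\varepsilon)/n$ for all $x,y$. Then $r_n(\psi)\le\sup\psi-\inf\psi+\varepsilon$.
\end{lem}

\begin{proof}
Replace $\xi_1$ by an independent copy $\xi_1'$ to obtain $J_n'$ and $\hat w_n'$. By~\eqref{eq:mid} for both objectives,
\[
2\,\Gamma_\psi(\hat w_n,\hat w_n')-4\eta\le J_n(\hat w_n')-J_n(\hat w_n)+J_n'(\hat w_n)-J_n'(\hat w_n')\le\frac2n\|\hat w_n-\hat w_n'\|.
\]
Hence $\|\hat w_n-\hat w_n'\|\le\varepsilon+2n\eta$. We have $\E F(\hat w_n)=\E f(\hat w_n,\xi_1')$. By symmetry, $\E f(\hat w_n',\xi_1')$ is the expected sample average at the optimizer, which is at most $\inf F+\sup\psi-\inf\psi+\eta$. Use the Lipschitz property and let $\eta\to0$.
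\end{proof}

We adapt the construction of~\cite{Pisier,SST} to a single scale.

\begin{prop}[Martingale penalty]\label{prop:psi}
Let $U=W$ or $U=\mathcal L(W)$, and let $k\ge1$. There is a convex penalty $\psi_k\colon U\to[-V_k(W),0]$ with
\begin{equation}\label{eq:psi}
\Gamma_{\psi_k}(x,y)\ge\frac{\|x-y\|-2V_k(W)}k,\qquad x,y\in U.
\end{equation}
\end{prop}

\begin{proof}
Let $U=W$. For $g\in X^*$ define
\[
\Theta(g)\coloneqq\sup\E\Big[h\Big(g+\frac1k\sum_{t\le\tau}\sigma_t\,g_t\Big)-\frac\tau kV_k\Big],
\]
where the supremum is over trees and bounded stopping times $\tau\ge0$. The choice $\tau=0$ gives $\Theta\ge h$.

Split the sum into blocks of $k$ steps and use that $h$ is subadditive. Given the past, the block starting after time $jk$ is a tree with entries $g_t\one_{\{\tau\ge t\}}$, so it contributes at most $V_k\,P(\tau>jk)$. As $\sum_{j\ge0}P(\tau>jk)\le1+\E\tau/k$, we find $\Theta\le h+V_k$.

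Joining two trees by a first step $d$ with $\|d\|\le1$ shows that
\[
\Theta(g+d/k)+\Theta(g-d/k)\le2\,\Theta(g)+2V_k/k.
\]
Set $\psi_k(x)\coloneqq\sup_g\ip gx-\Theta(g)$. This function is convex and lower semicontinuous, and $-V_k\le-\Theta(0)\le\psi_k\le0$ on $W$. Testing at $x$ with $g+d/k$ and at $y$ with $g-d/k$ gives
\[
\psi_k(x)+\psi_k(y)\ge\ip g{x+y}-2\,\Theta(g)+\frac{\ip d{x-y}-2V_k}k.
\]
The supremum over $g$ and $d$ is~\eqref{eq:psi}. On $\mathcal L(W)$ take $u\mapsto\int_0^1\psi_k(u(t))\,dt$ and integrate~\eqref{eq:psi}.
\end{proof}

\begin{cor}\label{cor:upper}
Both $r_n(W)$ and $r_n(\mathcal L(W))$ are at most $6\,V_n(W)$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:stab} to $2\psi_n$ with $\varepsilon=4V_n$.
\end{proof}

\section{Statistical properties of the optimal value}\label{sec:value}

In this section the feasible set is $U=W$ or $U=\mathcal L(W)$, the complexities are those of $W$, and $\vartheta^*\coloneqq\inf_U(F+\psi)$. The bias of the optimal value involves only $R_m$. This follows by linearization, as in Guigues et al.~\cite{GJN}.

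\begin{lem}[Bias]\label{lem:bias}
For a convex penalty it holds that $\vartheta^*-2R_m\le\E\hat\vartheta_m\le\vartheta^*$.
\end{lem}

\begin{proof}
The second inequality is $\E\inf\le\inf\E$. For the first, extend the costs to convex, $1$-Lipschitz functions on the whole space. By Fenchel duality there are continuous affine functions $l_z\le f(\cdot,z)$ with $\inf_U(\E l_\xi+\psi)=\vartheta^*$. Their slopes $g_z$ have norm at most $1$. The constant terms cancel in expectation, so
\[
\E\hat\vartheta_m\ge\vartheta^*-\E\sup_{u\in U}\Big\langle\E g_\xi-\frac1m\sum_{i=1}^mg_{\xi_i},\,u\Big\rangle.
\]
By symmetrization and Lemma~\ref{lem:R}, the last expectation is at most $2R_m$.
\end{proof}

The sequence $\E\hat\vartheta_m$ is nondecreasing~\cite[Theorem~4.4]{DP}. Its increments control the error of the optimizer.

\begin{prop}[Quantitative monotonicity]\label{prop:mono}
For the penalty $\psi_k$, every program and all $m\ge1$,
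\[
\E F(\hat w_m)-\inf F\le3V_k+k\big(\E\hat\vartheta_{m+1}-\E\hat\vartheta_m\big)+(2k+1)\eta.
\]
\end{prop}

\begin{proof}
The point $\hat w_{m+1}$ is symmetric in $\xi_1,\dots,\xi_{m+1}$. Hence
\[
\E J_m(\hat w_{m+1})=\E J_{m+1}(\hat w_{m+1})\le\E\hat\vartheta_{m+1}+\eta.
\]
With~\eqref{eq:mid} for $J_m$ and~\eqref{eq:psi} we obtain
\[
\E\|\hat w_{m+1}-\hat w_m\|\le2V_k+k\big(\E\hat\vartheta_{m+1}-\E\hat\vartheta_m+2\eta\big).
\]
Further,
\[
\E F(\hat w_m)=\E f(\hat w_m,\xi_{m+1})\le\E f(\hat w_{m+1},\xi_{m+1})+\E\|\hat w_{m+1}-\hat w_m\|.
\]
By symmetry, the first term on the right is the expected sample average at $\hat w_{m+1}$. It is at most $\inf F+V_k+\eta$, as $\psi_k$ varies by at most $V_k$.
\end{proof}

\section{Instability and overfitting}\label{sec:overfit}

We now construct programs on which a given penalty fails. As in~\cite{SSSS,Feldman,BL}, every possible sample has a point of its own, which is cheap on this sample and expensive elsewhere. The difficulty is that an average of such points is nearly as cheap on the sample, and the penalty may prefer it. To match Lemma~\ref{lem:stab}, averaging has to cost an amount of order $1/n$.

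Fix $n$, set $M\coloneqq8n^2$ and let $\xi$ be uniform on $\{1,\dots,M\}$. Denote by $\mathcal S$ the family of subsets with $n$ elements. The observations are distinct with probability at least $1/2$, and in this case they form a uniformly distributed set $S\in\mathcal S$.

\subsection{An auxiliary mixture of Gaussian kernels}

Let the index $a$ range over the symbol $0$, the sets $S\in\mathcal S$, and the pairs $(S,z)$ with $z\in S\in\mathcal S$. Define functions $A_a$ on $\mathcal S$ by
\[
A_0(T)\coloneqq1,\qquad A_S(T)\coloneqq e^{-|S\setminus T|},\qquad A_{S,z}(T)\coloneqq\one_{\{z\notin T\}}\int_0^1e^{-t|S\setminus T|}\,dt.
\]
They satisfy
\begin{equation}\label{eq:partition}
A_0=A_S+\sum_{z\in S}A_{S,z}.
\end{equation}
The essential point of the following lemma is that its constant does not depend on $n$.

\begin{lem}\label{lem:signs}
There are centered random variables $\beta_T\in\{-1,1\}$ and $\gamma_a\in\{-6,6\}$ on a common probability space with $\E\gamma_a\beta_T=A_a(T)$ for all $a$ and all $T\in\mathcal S$.
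\end{lem}

\begin{proof}
Let $\zeta$ be standard normal in $\mathbb R^M$. Regard the complex space $L^2$ of its law as a real Hilbert space, and set $\phi_t(x)\coloneqq\exp(i\sqrt t\,\zeta^\top x)$. Then
\[
\ip{\phi_t(x)}{\phi_t(y)}=e^{-t|x-y|^2/2},\qquad t^{-1/2}\ip{-i\zeta_z\phi_t(x)}{\phi_t(y)}=(x_z-y_z)\,e^{-t|x-y|^2/2},
\]
where the second identity follows by differentiating the first in $x_z$. For $x=\one_S$, $y=\one_T$ and $z\in S$ we have $|x-y|^2/2=|S\setminus T|$ and $x_z-y_z=\one_{\{z\notin T\}}$. In $\mathbb R\oplus L^2\oplus L^2((0,1);L^2)$ consider
\begin{gather*}
b_T\coloneqq\big(1,\ \phi_1(\one_T),\ (t^{-1/4}\phi_t(\one_T))_t\big),\\
c_0\coloneqq(1,0,0),\qquad c_S\coloneqq(0,\phi_1(\one_S),0),\qquad c_{S,z}\coloneqq\big(0,\,0,\,(-i\,t^{-1/4}\zeta_z\phi_t(\one_S))_t\big).
\end{gather*}
Then $\ip{c_a}{b_T}=A_a(T)$. As $\int_0^1t^{-1/2}dt=2$, we have $\|b_T\|=2$ and $\|c_a\|\le\sqrt2<3/2$.

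We use Grothendieck's inequality in the following form, which holds because Krivine's bound~\cite{Krivine} for its constant is below $2$. For two finite families $(x_a)$ and $(y_T)$ in the unit ball of a real Hilbert space, there are random signs $\alpha_a$ and $\beta_T$ with $\E\alpha_a\beta_T=\frac12\ip{x_a}{y_T}$. Apply this to $\frac23c_a$ and $\frac12b_T$, and set $\gamma_a\coloneqq6\alpha_a$. Multiplying all variables by one independent sign centers them.
\end{proof}

\subsection{The relation between the risk and the conjugate penalty}

The conjugate of a penalty is the finite, convex function
\[
\Phi(g)\coloneqq\sup_{w\in W}\ip gw-\psi(w),\qquad g\in X^*.
\]
Its curvature measures how the optimizer responds to a linear perturbation. The next proposition is a converse of Lemma~\ref{lem:stab}: if the optimizer responds to a perturbation of size $1/n$ which is spread over many directions, then it overfits. Set
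\[
c\coloneqq\frac1{160},\qquad\kappa\coloneqq\frac cn.
\]

\begin{prop}[Instability implies overfitting]\label{prop:key}
Let $\tau>0$ and $G,d_1,\dots,d_N\in X^*$ satisfy $\|G\|\le c$,
\[
\Big\|\sum_{\nu=1}^Ns_\nu d_\nu\Big\|\le1\quad\text{for }s\in[-1,1]^N,\qquad\text{and}\qquad\sum_{\nu=1}^N\ip{d_\nu}w^2\le\tau^2\quad\text{for }w\in W.
\]
Then every penalty satisfies
\[
r_n(\psi)\ge\frac n2\Big(\E\Phi\Big(G+\kappa\sum_{\nu=1}^N\sigma_\nu d_\nu\Big)-\Phi(G)\Big)-C_n\tau,
\]
where $C_n$ depends on $n$ only.
\end{prop}

\begin{proof}
\emph{The program.} We choose it at random. Take $N$ independent copies $(\beta^\nu,\gamma^\nu)$ of the family in Lemma~\ref{lem:signs} and define the functionals
\[
D_T\coloneqq\sum_\nu\beta_T^\nu\,d_\nu,\qquad Y_a\coloneqq\sum_\nu\gamma_a^\nu\,d_\nu,\qquad Z_S\coloneqq\frac1n\Big(Y_0-Y_S-\sum_{z\in S}Y_{S,z}\Big).
\]
We have $\|Y_a\|\le6$ and $\|Z_S\|\le18$. Let $H_z$ be the pointwise maximum of the linear functionals
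\[
0,\qquad Y_{S,z}\ \ (S\ni z),\qquad Y_S-\tfrac12Y_0\ \ (S\not\ni z),\qquad Z_S\ \ (S\in\mathcal S),
\]
and set
\[
f(w,z)\coloneqq-\ip Gw-\kappa\ip{Y_0}w+8c\,H_z(w).
\]
These costs are convex, with Lipschitz constant at most $c+6c+144c<1$.

\emph{Comparison points.} Choose a nonrandom $v\in W$ with $\ip Gv\ge h(G)-\tau$. For $T\in\mathcal S$ choose $v_T\in W$, as a function of $(\beta_T^\nu)_\nu$ alone, with
\[
\ip{G+\kappa D_T}{v_T}-\psi(v_T)\ge\Phi(G+\kappa D_T)-\tau.
\]
Set $\mu_T\coloneqq\ip{D_T}{v_T}$ and $\Delta_T\coloneqq\Phi(G+\kappa D_T)-\Phi(G)$. By the definition of $\Phi(G)$,
\begin{equation}\label{eq:mu}
\kappa\,\mu_T\ge\Delta_T-\tau.
\end{equation}
We collect all errors in
\[
\delta\coloneqq\tau+\max_a|\ip{Y_a}v|+\max_{a,T}\big|\ip{Y_a}{v_T}-A_a(T)\,\mu_T\big|.
\]
Since $\beta_T$ is a uniform sign and $\gamma_a$ is centered, $\E(\gamma_a\mid\beta_T)=A_a(T)\,\beta_T$. Given $(\beta_T^\nu)_\nu$, the difference
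\[
\ip{Y_a}{v_T}-A_a(T)\,\mu_T=\sum_\nu\big(\gamma_a^\nu-A_a(T)\,\beta_T^\nu\big)\ip{d_\nu}{v_T}
\]
is therefore a sum of independent, centered terms, with variance at most $36\tau^2$. The same holds for $\ip{Y_a}v$. The number of indices depends on $n$ only, and so
\begin{equation}\label{eq:delta}
\E\delta\le C_n'\,\tau.
\end{equation}

\emph{The sample problem.} Fix the program, and suppose that the observations form the set $S\in\mathcal S$. We claim that every $\tau$-minimizer $w$ satisfies
\begin{equation}\label{eq:claim}
F(w)-\inf F\ge n\,(\Delta_S-5\delta).
\end{equation}
This is trivial unless $\Delta_S\ge3\delta$, which we now assume. Then $\mu_S\ge0$ by~\eqref{eq:mu}.

Let $z\in S$. For $S'\ni z$ we have $A_{S',z}(S)=0$. For $S'\not\ni z$ we have $S'\ne S$ and thus $A_{S'}(S)\le e^{-1}<\frac12$. For all $S'$, the identity~\eqref{eq:partition} gives $\ip{Z_{S'}}{v_S}\le(n+2)\delta/n$. Hence $H_z(v_S)\le3\delta$, and
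\[
J_n(v_S)\le\psi(v_S)-\ip G{v_S}-\kappa\mu_S+25c\,\delta\le-\Phi(G)-\Delta_S+2\delta.
\]
Write $y\coloneqq\ip{Y_0}w$ and $\bar H\coloneqq\frac1n\sum_{z\in S}H_z(w)\ge0$. From $J_n(w)\le J_n(v_S)+\tau$ and $\psi(w)-\ip Gw\ge-\Phi(G)$ it follows that
\begin{equation}\label{eq:reward}
\kappa\,y-8c\,\bar H\ge\Delta_S-3\delta.
\end{equation}
In particular, $y\ge0$.

\emph{The true objective.} By the definitions of $Z_S$ and $H_z$,
\[
\ip{Y_0-Y_S}w=\sum_{z\in S}\big(\ip{Y_{S,z}}w+\ip{Z_S}w\big)\le2n\bar H.
\]
For $z\notin S$ this gives $H_z(w)\ge\ip{Y_S}w-y/2\ge y/2-2n\bar H$. With~\eqref{eq:reward} and $n\kappa=c$,
\[
8c\,H_z(w)\ge2c\,y+2n\,(\Delta_S-3\delta).
\]
At least half of all $z$ lie outside of $S$, and $H_z\ge0$ for the others. Therefore
\[
F(w)\ge-h(G)+(c-\kappa)\,y+n\,(\Delta_S-3\delta)\ge-h(G)+n\,(\Delta_S-3\delta).
\]
On the other hand, $H_z(v)\le3\delta$ for all $z$, so $F(v)\le-h(G)+\tau+25c\,\delta\le-h(G)+2\delta$. This proves~\eqref{eq:claim}.

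\emph{Averaging.} Let $p\ge1/2$ be the probability that the observations are distinct. For every realization of the program, $r_n(\psi)$ is at least $p$ times the average of $n(\Delta_S-5\delta)$ over $S\in\mathcal S$. For each $S$ the signs $\beta_S^\nu$ are independent and uniform, so
\[
\E\Delta_S=\E\Phi\Big(G+\kappa\sum_\nu\sigma_\nu d_\nu\Big)-\Phi(G),
\]
which is nonnegative by Jensen's inequality. Take expectations and use~\eqref{eq:delta}.
\end{proof}

\subsection{Separated sets}

A general feasible set need not offer the many directions which Proposition~\ref{prop:key} requires. For the question of consistency, the following standard type of extraction replaces them.

\begin{lem}\label{lem:biorth}
For $m\ge1$ and $0<\theta\le2$ there is a number $K$ with the following property. Among any $K$ points of the unit ball with pairwise distances at least $\theta$ there are $v_1,\dots,v_m$ which admit functionals $p_1,\dots,p_m$ with $\ip{p_i}{v_j}=\one_{\{i=j\}}$ and $\|p_i\|\le16/\theta$.
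\end{lem}

\begin{proof}
By comparing volumes, at most $(1+8/\theta)^j$ of the points lie within $\theta/4$ of a subspace of dimension~$j$. For large $K$ we can thus select a sequence $x_1,x_2,\dots$ of any prescribed length, in which each point has distance more than $\theta/4$ from the span of its predecessors. The Hahn--Banach theorem gives $g_i$ with $\|g_i\|\le4/\theta$, $\ip{g_i}{x_i}=1$, and $\ip{g_i}{x_j}=0$ for $j<i$.

By Ramsey's theorem we pass to a subsequence of length $2m$ on which all numbers $\ip{g_i}{x_j}$, $i<j$, lie in one interval of length $1/(2m)$. Set $v_i\coloneqq x_{2i-1}$ and $\tilde p_i\coloneqq g_{2i-1}-g_{2i}$. The matrix $\ip{\tilde p_i}{v_j}$ has unit diagonal, and its other entries have modulus at most $1/(2m)$. The absolute row sums of its inverse are hence at most $2$. Apply this inverse to $(\tilde p_i)$ to obtain $(p_i)$.
\end{proof}

\section{Consistency and optimal rates}\label{sec:main}

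We are now ready for the main results.

\subsection{Uniform consistency}

Call $x_1,\dots,x_L\in W$ a \emph{$\theta$-sequence} if
\[
\dist\big(\conv\{x_1,\dots,x_l\},\ \conv\{x_{l+1},\dots,x_L\}\big)\ge\theta,\qquad1\le l<L.
\]
For a closed, bounded, convex set $W$, the following two properties are known to be equivalent (see~\cite{Raja,CCWZ} and the account in~\cite{GR}):
\begin{enumerate}
\item[(a)] for every $\theta>0$, the $\theta$-sequences in $W$ have bounded length;
\item[(b)] there is a bounded convex function $\psi$ on $W$ with $\inf\{\Gamma_\psi(x,y)\colon\|x-y\|\ge\varepsilon\}>0$ for every $\varepsilon>0$.
\end{enumerate}
Such sets are called \emph{super weakly compact}. The unit ball of $X$ is super weakly compact if and only if $X$ is superreflexive, that is, has an equivalent uniformly convex norm~\cite{James,Enflo}.

\begin{thm}[Uniform consistency]\label{thm:consistency}
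It holds that $r_n(W)\to0$ if and only if $W$ is super weakly compact. More precisely, if $W$ contains arbitrarily long $\theta$-sequences, then $r_n(\psi)\ge\theta/1000$ for every $n$ and every penalty~$\psi$.
\end{thm}

\begin{proof}
Let $\psi$ be as in (b) and $\varepsilon>0$. For large $n$, the penalty $n^{-1/2}\psi$ satisfies the hypothesis of Lemma~\ref{lem:stab}. Indeed, the required lower bound is nonpositive for $\|x-y\|\le\varepsilon/2$ and at most $4/n$ otherwise. Hence $r_n(W)\to0$.

For the converse suppose that $r_n(\psi)<\rho\coloneqq\theta/1000$. Let $m\coloneqq|\mathcal S|\ge8$, take $K$ from Lemma~\ref{lem:biorth} for $m$ and $\theta/2$, and let $D\ge768\,mn/\theta$ be an integer. Choose a $\theta$-sequence of length $K^D$. For an interval $I$ of indices set
\[
\varphi_I\coloneqq\tfrac12\dist\big(\cdot,\conv\{x_i\colon i\in I\}\big),\qquad\Psi(I)\coloneqq\inf_W(\psi+\varphi_I).
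\]
All values $\Psi(I)$ lie in $[\inf\psi,\inf\psi+1]$. Starting from the full interval, split $D$ times into $K$ equal parts and pass to a part with the largest value. In one of these steps the value increases by at most $1/D$. So there is an interval $I$ whose parts $I_1,\dots,I_K$ all satisfy $\Psi(I_l)\le\Psi(I)+1/D$.

Apply~\eqref{eq:risk} to the program with the single cost $\varphi_{I_l}$. It has a $(1/D)$-minimizer $v_l$ with $\varphi_{I_l}(v_l)<\rho$. As $\varphi_I\le\varphi_{I_l}$,
\begin{equation}\label{eq:flat}
\psi(v_l)+\varphi_I(v_l)\le\Psi(I)+2/D\qquad\text{and}\qquad\varphi_I(v_l)<\rho.
\end{equation}
These $K$ points have pairwise distances at least $\theta-4\rho\ge\theta/2$. Lemma~\ref{lem:biorth} selects $m$ of them, which we label $v_T$, $T\in\mathcal S$, with functionals $p_T$ of norm at most $32/\theta$. With $\xi$ as in Section~\ref{sec:overfit}, define a program by
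\[
f(\cdot,z)\coloneqq\varphi_I+\frac\theta{64}H_z,\qquad H_z(w)\coloneqq\max\Big\{\max_{T\not\ni z}|\ip{p_T}w|,\ \frac1m\Big|1-\sum_{T\in\mathcal S}\ip{p_T}w\Big|\Big\}.
\]

Suppose that the observations form $S\in\mathcal S$. Then $H_z(v_S)=0$ for $z\in S$, so $J_n(v_S)\le\Psi(I)+2/D$ by~\eqref{eq:flat}. Since $\psi+\varphi_I\ge\Psi(I)$, every $(1/D)$-minimizer $w$ satisfies
\[
H_z(w)\le\frac{192\,n}{\theta D}\le\frac1{4m},\qquad z\in S.
\]
Each $T\ne S$ omits some $z\in S$, and thus $|\ip{p_T}w|\le1/(4m)$. Also $\sum_T\ip{p_T}w\ge3/4$. It follows that $\ip{p_S}w\ge1/2$, and so $H_z(w)\ge1/2$ for all $z\notin S$. These $z$ have probability at least $7/8$.

At the average of the points $v_T$ we have $\varphi_I\le\rho$ and $H_z\le1/8$. Hence
\[
F(w)-\inf F\ge\frac\theta{64}\Big(\frac7{16}-\frac18\Big)-\rho\ge\frac\theta{256}-\rho.
\]
We conclude that $r_n(\psi)\ge\theta/512-\rho/2>\rho$, a contradiction.
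\end{proof}

\begin{cor}[The uniform norm]
On the monotone functions $W_\infty$, every penalty has risk at least $1/1000$ for every $n$. For convex penalties, including $\psi=0$, the bias of the optimal value is nevertheless at most $2/\sqrt n$.
\end{cor}

\begin{proof}
The functions which rise from $0$ to $1$ on $[(i-1)/L,i/L]$, $i=1,\dots,L$, form a $1$-sequence, as evaluation at $l/L$ shows. The second claim follows from Lemma~\ref{lem:bias} and Proposition~\ref{prop:example}.
\end{proof}

\subsection{The rate of the best penalty}

The martingale penalty is optimal among all penalties, up to a universal constant.

\begin{thm}[Optimal rate]\label{thm:rate}
Suppose that
\begin{enumerate}
\item[(i)] $W$ is arbitrary and $U=\mathcal L(W)$, or
\item[(ii)] $U=W$ is the unit ball of $L^p([0,1];E)$, where $E$ is a Banach space and $1<p<\infty$.
\end{enumerate}
Then, for every $n\ge1$,
\[
\frac{V_n(W)}{1000}\le r_n(U)\le6\,V_n(W).
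\]
\end{thm}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound let $\psi$ be a penalty on $U$, with conjugate $\Phi$ and risk $r\coloneqq r_n(\psi)$. Write $h_U$ and $h_W$ for the two support functions.

\emph{A small risk forces $\Phi$ to grow.} Let $\|G\|\le1$ and consider the program with the single cost $-G$. For every $\eta>0$ it has an $\eta$-minimizer $u$ with $\ip Gu\ge h_U(G)-r-\eta$. Testing $\Phi(2G)$ with $u$ and letting $\eta\to0$ gives
\begin{equation}\label{eq:growth}
\Phi(2G)\ge\Phi(G)+h_U(G)-r.
\end{equation}

\emph{Independent copies of a tree.} Divide $[0,1]$ into $N$ equal cells. In case~(i), let $P_\nu u$ be the mean of $u$ over the $\nu$th cell. In case~(ii), let $P_\nu u$ be the restriction of $u$ to this cell, reparametrized to $[0,1]$. In both cases $\frac1N\sum_\nu\|P_\nu u\|\le\|u\|$, and every element of $W^N$ equals $(P_\nu u)_\nu$ for some $u\in U$. Moreover,
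\[
\tau_N^2\coloneqq\sup_{u\in U}\max_\nu\frac{\|P_\nu u\|}N\longrightarrow0,
\]
since this quantity is at most $1/N$ in case~(i) and at most $N^{1/p-1}$ in case~(ii).

Take a tree for $W$ and let $v\coloneqq\frac1n\E h_W(\sum_{t\le n}\sigma_tg_t)$ be its value. Run $N$ independent copies $(\sigma_t^\nu,g_t^\nu)$ and define
\[
\ip{G_t}u\coloneqq\frac\kappa N\sum_{s\le t}\sum_{\nu=1}^N\sigma_s^\nu\ip{g_s^\nu}{P_\nu u},\qquad t=0,\dots,n.
\]
Then $G_t$ is centered, $\|G_t\|\le\kappa n=c$, and $\E h_U(G_n)\ge c\,v$. Apply~\eqref{eq:growth} to $G_n/2$. Together with Jensen's inequality $\E\Phi(G_n/2)\ge\Phi(0)$, this gives
\[
\E\Phi(G_n)-\Phi(G_0)\ge\frac{c\,v}2-r.
\]

\emph{One step is unstable.} There is consequently a time $t$ and a realization of the signs before $t$ for which the conditional expectation of $\Phi(G_t)-\Phi(G_{t-1})$ is at least $(cv/2-r)/n$. Fix them, and set
\[
G\coloneqq G_{t-1},\qquad\ip{d_\nu}u\coloneqq\frac1N\ip{g_t^\nu}{P_\nu u}.
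\]
We have $\sum_\nu|\ip{d_\nu}u|\le\|u\|$ for all $u$, and hence $\sum_\nu\ip{d_\nu}u^2\le\tau_N^2$ on $U$. Proposition~\ref{prop:key}, applied to $U$, yields
\[
r\ge\frac12\Big(\frac{c\,v}2-r\Big)-C_n\tau_N.
\]
Let $N\to\infty$ to obtain $r\ge cv/6=v/960$, and take the supremum over all trees.
\end{proof}

\begin{rem}[Inexact optimization]
Suppose that the tolerance $\eta$ in~\eqref{eq:risk} is kept fixed. Then~\eqref{eq:reward} and~\eqref{eq:growth} each lose $\eta$, and the same proof gives the lower bound $V_n/960-n\eta$. The theorem is thus not an effect of exact minimization.
\end{r2m}

For the penalty of~\cite{DP} we obtain the complete dependence on the regularization parameter. In particular, the stability bound is sharp also for $\lambda\ll n^{-1/2}$, where it exceeds the minimax rate.

\begin{cor}[The kernel penalty]
Let $W$ be the unit ball of an infinite-dimensional reproducing kernel Hilbert space. Then, with universal constants,
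\[
r_n\big(\lambda\|\cdot\|^2\big)\asymp\min\Big\{1,\ \lambda+\frac1{\lambda n}\Big\},\qquad\lambda>0.
\]
\end{cor}

\begin{proof}
Here $\Gamma_\psi(x,y)=\frac\lambda2\|x-y\|^2$, so Lemma~\ref{lem:stab} applies with $\varepsilon=2/(\lambda n)$. The risk is also at most~$2$.

For a unit vector $e$, the single cost $-\min(\lambda,1)\ip e\cdot$ has a penalized minimizer of norm at most $1/2$. This gives $r_n\ge\min(\lambda,1)/2$.

Finally, $\Phi(0)=0$ and $\Phi(g)\ge\min\{\|g\|^2/(4\lambda),\|g\|/2\}$. Apply Proposition~\ref{prop:key} with $G=0$, $d_\nu=e_\nu/\sqrt N$ for orthonormal vectors $e_\nu$, and $\tau=N^{-1/2}\to0$. It gives $r_n\ge\min\{c^2/(8\lambda n),c/4\}$.
\end{proof}

\subsection{Random sample sizes}

The program in Proposition~\ref{prop:key} is built for one value of $n$, and this cannot be avoided. By Proposition~\ref{prop:mono}, each sample size at which $\psi_k$ overfits raises the expected optimal value. By Lemma~\ref{lem:bias}, the total rise is small.

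\begin{thm}[Discarding observations]\label{thm:random}
Let $U=W$ or $U=\mathcal L(W)$, and let $k\ge1$. Draw $m$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$, independently of the data, and let $\hat w_m$ be an $\eta$-minimizer for the first $m$ observations and the penalty~$\psi_k$. For every program on $U$,
\[
\E F(\hat w_m)-\inf F\le3\,V_k(W)+\frac{8k}n\,R_n(W)+(2k+1)\eta.
\]
\end{thm}

\begin{proof}
Average Proposition~\ref{prop:mono} over the at least $n/2$ values of $m$. By Lemmas~\ref{lem:bias} and~\ref{lem:R}, the increments add up to
\[
\E\hat\vartheta_{n+1}-\E\hat\vartheta_{\lceil n/2\rceil}\le2R_{\lceil n/2\rceil}\le4R_n.\qedhere
\]
\end{proof}

The choice $k=n$ recovers the order $V_n$. If $R_n$ is much smaller than $V_n$, then $k$ may be much larger than $n$.

\begin{cor}[No penalty is minimax optimal]
Let $2<q<\infty$. On $\mathcal L(W_q)$ the risk of the best penalty is of exact order $n^{-1/q}$. With a random sample size, the risk is at most
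\[
C_q\,n^{-\frac3{2(q+1)}},
\]
which is smaller by a power of $n$.
\end{cor}

\begin{proof}
Combine Proposition~\ref{prop:example} with Theorem~\ref{thm:rate}, and with Theorem~\ref{thm:random} for $k=\lceil n^{3q/(2q+2)}\rceil$ and $\eta=k^{-2}$.
\end{proof}

\section{Discussion and summary}\label{sec:summary}

The squared kernel norm removes the dimension from the error bounds because it is uniformly convex. We have shown that penalties have no other way to achieve uniform consistency: it is possible exactly on the feasible sets which carry a bounded, uniformly convex function. On decision rules and on balls of Bochner spaces, the best rate is that of online optimization. This rate need not be the best statistical rate, as the monotonicity of the optimal value leads to a faster estimator.

\medskip

The lower bounds are worst-case statements over all convex Lipschitz costs. They do not assert that least squares costs are hard. The penalty may depend on the sample size and on the feasible set in any way, but not on the data, and it remains open whether a data-dependent regularization parameter can improve on~\eqref{eq:main}. The exact rate uses that the feasible set splits into many parts, and the number of parts in our proof is at least exponential in $n$. For other feasible sets we obtain the upper bound and the criterion for consistency. Finally, we do not claim that the exponent $3/(2q+2)$ is optimal for random sample sizes.

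\end{document}
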